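# Personalization in Equilibria of the Federated Recommendation Game: Three Parties versus Four

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated recommendation, several parties upload embeddings of the same user, and the server displays one party's item according to a softmax rule. Xing, Zheng and Wu showed that two exposure-seeking parties upload vectors unrelated to the user. We ask whether any equilibrium with more parties can still personalize. We first prove that, for any number of parties, all pure equilibria display the same distribution, determined by an entropy-regularized geometric median of the items. With at most three parties and distinct items, every Bayesian Nash equilibrium displays this distribution, however the true embeddings are correlated. With four or more parties the answer changes. Suppose that the items are affinely independent and that none is their weighted geometric median. Then, at every sufficiently low temperature and for every assignment of target items to users, there is a correlated embedding distribution under which truth-telling is an exact, strict equilibrium. Each user sees her target with a failure probability smaller than any power of the temperature. The construction uses no payments, tests or penalties.

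**KEYWORDS:** Collaborative Inference; Federated Recommendation; Correlated Equilibrium; Geometric Median

## 1 INTRODUCTION

Vertical federated learning lets organizations combine what they know about a common user. At inference time, each organization uploads a local embedding, and a server turns the uploads into a prediction. If the prediction decides whose item is displayed, each organization has a reason to distort its upload.

Xing, Zheng and Wu [20] modeled this conflict as the *federated recommendation game*. They proved that a pure Nash equilibrium (PNE) always exists, and they solved the game for two parties. The two parties push in opposite directions, so the user has no effect on the display. This motivated their mechanism, which tests the distribution of uploads and penalizes deviations.

The two-party game is special, because each party has a single rival and a dominant upload. With more parties, each must decide which rivals to push against. That decision depends on what she expects the others to upload, and her own embedding may tell her something about this. We therefore ask: *without any enforcement, can the equilibrium recommendation depend on the user?*

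One might expect a negative answer. The logarithms of the utilities admit a smooth concave potential, and games with such a potential gain nothing from correlation [14]. However, the parties maximize expected exposure, not its expected logarithm. We show that this difference is harmless for three parties and can be decisive for four.

Our contributions are the following.

- We solve the game in pure strategies for any number of parties. All PNE have the same display distribution, which solves an entropy-regularized geometric median problem (Theorem 4.1).
- For at most three parties with distinct items, we prove that no Bayesian Nash equilibrium (BNE) personalizes, at any temperature and under any embedding distribution (Theorem 5.1).
- Our main result concerns four or more parties with affinely independent items, none of which is the weighted geometric median. At low temperature, suitably correlated embeddings make truth-telling a strict BNE that nearly implements any prescribed recommendation rule (Theorem 5.2 and Corollary 5.3). This is an existence result about embedding distributions, and makes no claim about those produced by ordinary training.

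## 2 RELATED WORK

The closest work is [20], which establishes PNE existence in general and uniqueness for two parties. In the exposure games of Hron et al. [10], producers choose their own item embeddings. Here the items are fixed, and all parties move one user embedding. Kattwinkel et al. [11] characterize what can be elicited from two opposed agents. In their setting, correlation shrinks the set of truthful mechanisms.

Median-type outcomes are known to arise from strategic averaging in one dimension [15]. El-Mhamdi et al. [5] study manipulation when the geometric median is the aggregation rule, and describe it as a balance of unit forces. In our setting that balance arises from equilibrium play. The duality behind Theorem 4.1 is akin to that used for prediction markets [6].

Neyman [14] showed that, under a smooth concave exact potential, correlated equilibria are mixtures of potential maximizers. Extensions appear in [3, 19], and further uniqueness criteria in [18]. In the other direction, Rudov et al. [17] show that correlation generically improves equilibria in which at least three agents randomize. It is also known that almost every distribution is a strict correlated equilibrium of *some* common-interest game [4]. Our result concerns a fixed constant-sum model with a unique pure equilibrium outcome, whose correlated equilibrium payoffs fill the whole simplex in the limit.

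Several of our tools have precedents. The three-party proof uses extremal strategies in the manner of Milgrom and Roberts [13]. The main proof uses the duality of Hart and Schmeidler [8], in a first-order form related to [1]. Supporting an outcome by making players rarely or never pivotal is familiar from voting [7, 9], and our chain of profiles resembles Rubinstein's electronic mail game [16]. The main new ingredient is Lemma A.1.

## 3 PRELIMINARIES

There are $M\ge2$ parties. Party $i$ owns an item $b_i\in\mathbb R^d$, has weight $w_i>0$, and uploads a vector $t_i$ from the closed Euclidean unit ball $\mathbb B$. Her utility is her display probability

$$p_i(t)=\frac{\exp(\tau^{-1}\langle b_i,z\rangle)}{\sum_k\exp(\tau^{-1}\langle b_k,z\rangle)},\qquad z=\sum_jw_jt_j,$$

where $\tau>0$ is the temperature. Write $Bp=\sum_kp_kb_k$ and $\operatorname{dir}(v)=v/\|v\|$. The function $\log p_i$ is concave in $t_i$, and

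$$\nabla_{t_i}p_i=\frac{w_i}{\tau}\,p_i(b_i-Bp)=\frac{w_i}{\tau}\sum_{k\ne i}p_ip_k(b_i-b_k).\tag{1}$$

A user $\theta$ and the true embeddings are drawn from a joint distribution. Unlike [20], we do not assume that the embeddings are independent. Each party sees her own embedding and chooses a possibly random upload. A strategy profile is a BNE if no party can increase her expected utility by changing her strategy.

A distribution $\pi$ on $\mathbb B^M$ is a *correlated equilibrium* (CE) if, for each $i$, almost every $t_i$ maximizes $t'\mapsto\mathbb E_\pi[p_i(t',t_{-i})\mid t_i]$. It is *strict* if this maximizer is unique. Utilities do not depend on the true embeddings, so the standard correspondence [2] applies:

- The uploads in any BNE form a CE, because a party can post-process her upload.
- If the true embeddings are distributed as a CE, then truth-telling is a BNE.

Let $D$ be the diameter of the set of items. Let $h$ be the smallest distance from an item to the convex hull of the others. When the items are not collinear, the function $m\mapsto\sum_iw_i\|b_i-m\|$ has a unique minimizer $\mu$, the *weighted geometric median*, and it lies in their convex hull [12].

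## 4 PURE EQUILIBRIA WITH MANY PARTIES

We begin with the outcome against which other equilibria will be compared. All proofs are in Appendix A.

**Theorem 4.1.** *Let $p^\tau$ be the unique minimizer over the probability simplex of*

$$\Psi(p)=\sum_iw_i\|b_i-Bp\|+\tau\sum_kp_k\log p_k.$$

*A profile $t$ is a PNE if and only if $p(t)=p^\tau$ and $t_i=\operatorname{dir}(b_i-Bp^\tau)$ whenever $b_i\ne Bp^\tau$. Such a profile exists.*

Each party pulls with her full weight from the average displayed item toward her own. At low temperature these pulls balance as they do at the geometric median.

**Corollary 4.2.** *Let $M\ge3$, and let the items be affinely independent. If $\mu=b_k$, then $p_k^\tau\to1$ as $\tau\to0$. This case occurs exactly when $\|\sum_{j\ne k}w_j\operatorname{dir}(b_j-b_k)\|\le w_k$. If $\mu$ is not an item, then*

$$\lim_{\tau\to0}p_i^\tau=\frac{w_i/\|b_i-\mu\|}{\sum_jw_j/\|b_j-\mu\|}.$$

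In the second case, the display remains a lottery over all items however greedy the server becomes.

## 5 PERSONALIZATION IN BAYESIAN EQUILIBRIA

### 5.1 When Personalization Is Impossible

**Theorem 5.1.** *Suppose that either*

*(a) $M\le3$ and the items are distinct, or*

*(b) $h>0$ and $\tau>D^2\sum_iw_i/(4h)$.*

*Then $p(t)=p^\tau$ almost surely in every CE, and hence in every BNE under every embedding distribution.*

With three parties, an equilibrium upload only specifies how a party divides her effort between two rivals. She responds to their display odds, and the three cyclic odds multiply to one. Applying this identity to the most extreme uploads in the support shows that there is no room to randomize. Part (b) is a contraction argument.

### 5.2 Four or More Parties

**Theorem 5.2.** *Let $M\ge4$. Suppose that the items are affinely independent and that $\mu$ is not an item. There are $\gamma,\tau_0>0$, depending only on the items and weights, such that for every $\tau<\tau_0$ and every $k$ there is a strict CE $\pi^k$ with*

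$$\mathbb E_{\pi^k}[p_k]\ge1-\exp(-\tau^{-\gamma}).$$

*Under $\pi^k$, every upload lies within $\sqrt\tau$ of that party's PNE upload.*

**Corollary 5.3.** *Under the same assumptions, let $\tau<\tau_0$ and let $\theta\mapsto k(\theta)$ be any measurable assignment of items to users. If the true embeddings of user $\theta$ have distribution $\pi^{k(\theta)}$, then truth-telling is a strict BNE, even when all parties also observe $\theta$. Each user sees item $k(\theta)$ with probability at least $1-\exp(-\tau^{-\gamma})$.*

The corollary follows because truth-telling is uniquely optimal conditional on each $\theta$. Mixing the $\pi^k$ also shows that the set of CE exposure vectors converges to the whole simplex as $\tau\to0$.

To construct $\pi^k$, we put almost all probability on one *target* profile. There, item $k$ leads and no other party can come close to winning by deviating alone. Incentives are therefore decided by rare *balanced* profiles, in which the parties' departures from the PNE nearly cancel.

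The difficulty is to choose the balanced profiles so that every upload, including each one they introduce, is optimal. By duality, an obstruction is a family of deviations whose total first-order gain has one sign on all balanced profiles. With four parties, such a family faces two constraints:

1. The other parties can cancel any one departure using departures of half its size. This forces the obstruction to grow at most polynomially.
2. The parties can split into two teams that take turns overtaking each other. This forces a nontrivial obstruction to grow exponentially.

Only a finite-dimensional family survives both constraints, and the curvature of the unit ball excludes it. Neither constraint is available with three parties.

## 6 EXAMPLES AND LIMITATIONS

**Three parties.** With equal weights and items forming a triangle, $\mu$ is the Fermat point. A party takes all exposure as $\tau\to0$ exactly when the angle at her item is at least $120^\circ$. For items $(0,0),(1,0),(0,1)$, the exposures tend to approximately $(0.58,0.21,0.21)$. These statements hold in every BNE.

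**Orthonormal items.** With $w_i=1/M$, the distribution $p^\tau$ is uniform. Every BNE displays it if $M\le3$ or $\tau\ge1/2$. For $M\ge4$ and small $\tau$, any party can receive nearly all exposure in a CE.

**Limitations.** Theorem 5.1 shows that four parties and low temperature are both needed in Theorem 5.2. The assumption on $\mu$ cannot simply be dropped either. If $w_kh>D\sum_{j\ne k}w_j$, party $k$ secures a fixed score lead by pushing directly away from the convex hull of the other items. We have not made $\gamma$ and $\tau_0$ explicit. We also leave open whether independent embeddings can support personalization when $M\ge4$ and $\tau$ is small.

## 7 CONCLUSION

Pure equilibria of the federated recommendation game replace the user with a regularized geometric median of the items. For at most three parties with distinct items, no embedding distribution avoids this outcome. For four or more, under the conditions of Theorem 5.2, correlation between embeddings can enforce nearly any recommendation rule. The same freedom lets a mediator direct almost all exposure to one party while every participant strictly prefers to comply.

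## A PROOFS OF RESULTS

### A.1 Proofs for Theorem 4.1 and Corollary 4.2

*Proof (Theorem 4.1).* The function $\Psi$ is strictly convex. Its minimizer has positive coordinates, because the first term is Lipschitz and $x\log x$ has slope $-\infty$ at zero.

By the subgradient sum rule, an interior point $p$ minimizes $\Psi$ if and only if there are vectors

$$t_i\in\arg\max_{v\in\mathbb B}\langle v,b_i-Bp\rangle\quad(i\in[M])\tag{2}$$

for which $\tau\log p_k-\langle b_k,\sum_iw_it_i\rangle$ does not depend on $k$. This last condition says that $p=p(t)$.

By (1) and the concavity of $\log p_i$, a profile $t$ is a PNE if and only if (2) holds with $p=p(t)$. The two systems of conditions coincide, which proves all claims. □

*Proof (Corollary 4.2).* The entropy term lies in $[-\tau\log M,0]$. Every limit point $p$ of $p^\tau$ therefore satisfies $Bp=\mu$, and affine independence makes this $p$ unique. The criterion for $\mu=b_k$ is the subgradient condition at $b_k$. If $\mu$ is not an item, then $\sum_iw_i(b_i-\mu)/\|b_i-\mu\|=0$, which gives the stated coordinates. □

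### A.2 Proof for Theorem 5.1

By Theorem 4.1, it suffices to show that a profile drawn from a CE is almost surely a PNE.

*Proof of (a).* Suppose first that the items are collinear, as they are when $M=2$. By (1), the owners of the two extreme items have strictly dominant uploads. A third party then faces constant uploads and almost surely best responds to them.

Now suppose that the items form a triangle, and take indices modulo 3. Define

$$x_i=\frac{\mathbb E[p_ip_{i+1}\mid t_i]}{\mathbb E[p_ip_{i+2}\mid t_i]}.$$

By (1), the gradient of party $i$'s conditional payoff is nonzero. Optimality on $\mathbb B$ forces

$$t_i=\operatorname{dir}\big(x_i(b_i-b_{i+1})+(b_i-b_{i+2})\big).\tag{3}$$

For $x\in(0,\infty)^3$, let

$$O_i(x)=p_{i+1}/p_{i+2}=\exp(\tau^{-1}\langle b_{i+1}-b_{i+2},z\rangle),$$

evaluated at the profile (3). Then $O_1O_2O_3=1$. Increasing $x_{i+1}$ rotates $t_{i+1}$ toward $b_{i+1}-b_{i+2}$. Increasing $x_{i+2}$ rotates $t_{i+2}$ away from $b_{i+2}-b_{i+1}$. Hence $O_i$ increases in both variables.

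The variable $x_i$ is a weighted conditional mean of $O_i(x)$ given $t_i$. Display odds are bounded on $\mathbb B^M$, so its essential infimum $\underline x_i$ and supremum $\overline x_i$ lie in $(0,\infty)$. Monotonicity gives, almost surely,

$$O_i(x_i,\underline x_{-i})\le x_i\le O_i(x_i,\overline x_{-i}).$$

By continuity, $\underline x_i\ge O_i(\underline x)$ and $\overline x_i\le O_i(\overline x)$. Multiplying over $i$ yields $\prod_i\overline x_i\le1\le\prod_i\underline x_i$. Thus every $x_i$, and so every $t_i$, is almost surely constant. A constant CE is a PNE. □

*Proof of (b).* Let $\bar b_i(z)=\sum_{k\ne i}p_kb_k/(1-p_i)$. Its Jacobian is $\tau^{-1}$ times the covariance of a distribution on the items. Hence $\bar b_i$ is $D^2/(4\tau)$-Lipschitz.

By (1), $t_i=\operatorname{dir}(b_i-m_i)$, where $m_i$ is a weighted conditional mean of $\bar b_i(z)$ and $\|b_i-m_i\|\ge h$. The map $\operatorname{dir}$ is $1/h$-Lipschitz on $\{v:\|v\|\ge h\}$.

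Let $Z$ be the diameter of the support of $z$. The support of each $t_i$ then has diameter at most $D^2Z/(4\tau h)$. Therefore $Z\le ZD^2\sum_iw_i/(4\tau h)$. This forces $Z=0$, so all uploads are constant. □

### A.3 Proof for Theorem 5.2

Throughout, $\tau$ is sufficiently small, and $|\cdot|$ is the maximum norm on vectors and matrices. We use a constant $\varepsilon\in(0,1]$, which is fixed in the last step in terms of the items and weights alone. The positive constants $c,C$ may change between lines. They depend only on the items, the weights and $\varepsilon$.

**Coordinates.** Put $P=p^\tau$, $\lambda_j=\|b_j-BP\|$ and $t_j^*=(b_j-BP)/\lambda_j$. By Corollary 4.2, $P_j,\lambda_j\ge c$.

Only the projection of an upload on $L=\operatorname{span}\{b_i-b_j\}$ affects the display. Define

$$V=\Big\{x\in\mathbb R^M:\sum_kx_k=0\Big\},\qquad V_j=\{x\in V:x_j=0\},$$

and let $\Lambda:L\to V$ be given by $(\Lambda v)_k=P_k\langle b_k-BP,v\rangle$. By affine independence, $\Lambda$ and its limit as $\tau\to0$ are isomorphisms. Hence $\Lambda$ and $\Lambda^{-1}$ are uniformly bounded. Moreover,

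$$(\Lambda v)_j=P_j\lambda_j\langle t_j^*,v\rangle,\tag{4}$$

so $\Lambda^{-1}V_j$ is the orthogonal complement of $t_j^*$ in $L$.

For uploads in $L$, put $X=\tau^{-1}\sum_jw_j\Lambda(t_j-t_j^*)$. Then

$$p_k=P_k\rho_k(X),\qquad \rho_k(X)=\frac{e^{X_k/P_k}}{\sum_lP_le^{X_l/P_l}}\le e^{X_k/P_k},\tag{5}$$

where the last step is Jensen's inequality.

A *tilt* of party $j$ is a vector $y\in V_j$. It represents the upload

$$T_j(y)=\operatorname{dir}(t_j^*+v_j(y)),\qquad v_j(y)=\frac{\tau}{w_j}\Lambda^{-1}y.$$

The map $T_j$ is injective, and $T_j(y)=t_j^*+v_j(y)+O(\tau^2|y|^2)$. For a profile of tilts $\mathbf y=(y_j)_j$, write $s(\mathbf y)=\sum_jy_j$. Then

$$X(\mathbf y)=s(\mathbf y)+O(\tau|\mathbf y|^2).\tag{6}$$

We use two elementary constructions.

- *Splitting.* For $i\ne i'$, each $x\in V$ is the sum of a vector in $V_i$ and a vector in $V_{i'}$, both of norm at most $2|x|$. Take the second vector to be $x_i(e_i-e_l)$ with $l\notin\{i,i'\}$.
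- *Completion.* For $y\in V_j$, let $y^{(i)}\in V_i$ be $y$ with coordinates $i$ and $j$ exchanged. Then $\sum_{i\ne j}y^{(i)}=(M-2)y$. The *completion* of $y$ gives tilt $y$ to party $j$ and tilt $-y^{(i)}/(M-2)$ to each $i\ne j$. Its sum is zero. Since $M\ge4$, the other tilts have norm at most $|y|/2$.

For a radius $R$, the set of *balanced* profiles is the compact set

$$\mathcal C=\{\mathbf y:|\mathbf y|\le R,\ |s(\mathbf y)|\le\varepsilon\}.$$

A *field* $g$ is a family of continuous maps $g_j:\{y\in V_j:|y|\le R\}\to V_j$. We write $g_{jk}$ for their coordinates and $\|g\|_\infty$ for the supremum norm. A field is *skew* if it is a constant antisymmetric matrix. Put

$$Q_g^0(\mathbf y)=\sum_{j,k}\rho_j\rho_k\,g_{jk}(y_j),\qquad\rho=\rho(s(\mathbf y)).$$

This expression vanishes for skew fields. The next lemma is a quantitative converse that needs only a one-sided bound.

**Lemma A.1.** *There are positive constants $C,K,R_0$ with the following property. If $R\ge R_0$, $H>0$, and $Q_g^0\le H$ on $\mathcal C$, then $\|g-a\|_\infty\le CR^KH$ for some skew field $a$.*

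*Proof.* Scale so that $H=1$. Let $N(r)=\max_j\sup_{|y|\le r}|g_j(y)|$. Subtracting a skew field does not change $Q_g^0$. We may therefore assume that $N(8)$ is minimal among all such subtractions.

For $\emptyset\ne S\subsetneq[M]$, define $s^S\in V$ by

$$s^S_k=\varepsilon P_k\Big(\mathbf 1[k\in S]-\sum_{l\in S}P_l\Big).$$

Then $|s^S|\le\varepsilon$ and $s^{S^c}=-s^S$. The vector $\rho(s^S)$ takes one value $\alpha$ on $S$ and the value $\beta=e^{-\varepsilon}\alpha$ off $S$, with $\beta\le1\le\alpha$. Each $g_j$ has coordinate sum zero, so

$$Q_g^0(\mathbf y)=(\alpha-\beta)\sum_j\rho_j\sum_{k\in S}g_{jk}(y_j)\qquad\text{if }s(\mathbf y)=s^S.\tag{7}$$

*Step 1: polynomial growth.* Let $8\le r\le R$, let $y\in V_j$ with $|y|\le r$, and let $k\ne j$. Start from the completion of $y$. By splitting, adjust two parties other than $j$ so that the sum becomes $s^{\{k\}}$. Separately, do the same for $-s^{\{k\}}$. In both profiles the other tilts have norm at most $r/2+2\le3r/4$.

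Apply (7) with $S=\{k\}$ and with its complement. The inner sums are $g_{ik}(y_i)$ and $-g_{ik}(y_i)$, respectively. Since $Q_g^0\le1$ at both profiles,

$$|g_{jk}(y)|\le C\big(1+N(3r/4)\big).$$

Iterating gives a constant $K>0$ such that

$$1+N(r)\le r^K(1+N(8))\qquad(8\le r\le R).\tag{8}$$

*Step 2: alternating teams.* Define $A_S(\mathbf y)=\sum_{j,k\in S}g_{jk}(y_j)$, which depends only on the tilts of parties in $S$. The right side of (7) equals $(\alpha-\beta)(\alpha A_S-\beta A_{S^c})$. Thus, on $\mathcal C$,

$$A_S(\mathbf y)\le C+e^{-\varepsilon}A_{S^c}(\mathbf y)\qquad\text{if }s(\mathbf y)=s^S.\tag{9}$$

Fix $S=\{j,k\}$ and arbitrary tilts $y_j,y_k$ of norm at most $8$. Both $S$ and $S^c$ have at least two members, so either team can produce any change in the sum by splitting.

First choose tilts for $S^c$, of norm at most $34$, that make the sum $s^S$. Next change only the tilts of $S$ to make the sum $s^{S^c}$. Then change only those of $S^c$ to restore $s^S$, and continue alternately. Each change moves a tilt by at most $4$.

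Apply (9) to the first $n$ profiles, alternating between $S$ and $S^c$. The team on the right of each inequality does not move in the next change, so the inequalities chain. For $R\ge34+4n$, we obtain

$$g_{jk}(y_j)+g_{kj}(y_k)\le\Gamma:=C+M^2e^{-\varepsilon n}N(34+4n),\tag{10}$$

where $C$ does not depend on $n$.

*Step 3: combining the bounds.* At any profile, the left sides of (10) sum to zero over all unordered pairs. Hence each has absolute value at most $M^2\Gamma$ whenever the tilts have norm at most $8$.

Put $a'_{jk}=(g_{jk}(0)-g_{kj}(0))/2$. For $|y|\le8$,

$$|g_{jk}(y)-a'_{jk}|\le|g_{jk}(y)+g_{kj}(0)|+\tfrac12|g_{jk}(0)+g_{kj}(0)|\le2M^2\Gamma.$$

The row sums $m_j$ of $a'$ are therefore $O(\Gamma)$, and they add to zero. The matrix $a_{jk}=a'_{jk}-(m_j-m_k)/M$ is antisymmetric with zero row sums, so it is a skew field. It is within $C\Gamma$ of $g$ on tilts of norm at most $8$.

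Minimality of $N(8)$ and (8) now give

$$N(8)\le C+Ce^{-\varepsilon n}(34+4n)^K(1+N(8)).$$

Choose a constant $n$ that makes the coefficient of $1+N(8)$ at most $1/2$, and put $R_0=34+4n$. Then $N(8)\le C$, and (8) completes the proof. □

**Passing to the actual game.** From now on, set $R=\tau^{-1/(K+3)}$. Then $R\to\infty$ and $\tau R^{K+2}\to0$ as $\tau\to0$. For a field $g$, define

$$\phi_j(y)=\Lambda^{-1}g_j(y)-\langle\Lambda^{-1}g_j(y),v_j(y)\rangle\,t_j^*.$$

This vector is orthogonal to $T_j(y)$. Conversely, every continuous choice of vectors $\phi_j(y)\in L$ orthogonal to $T_j(y)$ arises in this way: project onto the complement of $t_j^*$ and apply $\Lambda$.

Let $p$ be the display distribution at $\mathbf y$, and let $\rho=\rho(X(\mathbf y))$. Define

$$Q_g(\mathbf y)=-\sum_j\rho_j\langle\phi_j(y_j),b_j-Bp\rangle.\tag{11}$$

We have $\langle\Lambda^{-1}g_j,b_j-BP\rangle=0$ and $\langle\Lambda^{-1}g_j,Bp-BP\rangle=\sum_k\rho_kg_{jk}$. Therefore

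$$Q_g(\mathbf y)=\sum_{j,k}\rho_j\rho_kg_{jk}(y_j)+\tau\sum_j\kappa_j\langle\Lambda^{-1}g_j(y_j),\Lambda^{-1}y_j\rangle,\tag{12}$$

where $\kappa_j=\rho_j\langle t_j^*,b_j-Bp\rangle/w_j$ is bounded.

**Lemma A.2.** *Every field satisfies $\|g\|_\infty\le C\tau^{-1}\max\{0,\max_{\mathcal C}Q_g\}$.*

*Proof.* By scaling, it suffices to show that $Q_g\le1$ on $\mathcal C$ implies $\|g\|_\infty\le C/\tau$. Let $a$ be a skew field nearest to $g$, and put $G=\|g-a\|_\infty$. In the first sum of (12), we may replace $g$ by $g-a$.

If $a\ne0$, consider the profile $y_j=a_j/|a|$. The columns of $a$ sum to zero, so $s(\mathbf y)=0$. By (6), $\rho_j=1+O(\tau)$ and $\kappa_j=\lambda_j/w_j+O(\tau)\ge c$. The rows of $g-a$ sum to zero, so the first term of (12) is $O(\tau G)$. The second is at least $c\tau|a|-C\tau G$. Hence

$$\tau|a|\le C(1+\tau G),\tag{13}$$

which also holds if $a=0$.

On all of $\mathcal C$, equations (6), (12) and (13) give

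$$|Q_g-Q_g^0|\le C\tau R^2G+C\tau R(G+|a|)\le C(R+\tau R^2G).$$

Lemma A.1 yields $G\le CR^{K+1}+C\tau R^{K+2}G$. Since $\tau R^{K+2}\to0$, it follows that $G\le CR^{K+1}\le C/\tau$. Then (13) gives $|a|\le C/\tau$. □

*Proof (Theorem 5.2).* Fix the target item $k$.

*Step 1: the target profile.* By splitting, choose $\hat{\mathbf y}$ with $|\hat{\mathbf y}|\le R$ and

$$s(\hat{\mathbf y})_l=\tfrac R2P_l(\mathbf 1[l=k]-P_k).$$

This profile lies outside $\mathcal C$. Let $\hat t$ be its uploads, and put $\hat X=X(\hat{\mathbf y})$.

Suppose a party $j\ne k$ replaces $\hat t_j$ by any $t'\in\mathbb B\cap L$. By (4), her contribution to $X_j$ is a positive multiple of $\langle t_j^*,t'\rangle-1\le0$. The others contribute $-RP_jP_k/2+O(\tau R^2)$. By (5), there is $\eta=e^{-cR}$ such that

$$p_j(t',\hat t_{-j})\le\eta^2\qquad(j\ne k,\ t'\in\mathbb B).\tag{14}$$

In particular, $p_k(\hat t)\ge1-M\eta^2$.

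*Step 2: first-order conditions.* Let $\pi_0$ put mass $1$ on $\hat{\mathbf y}$ and mass $\eta$ on the completion of each $\hat y_j$. Put $\ell(g)=\int Q_g\,d\pi_0$. Since $\|p_j(b_j-Bp)\|\le Dp_j(1-p_j)$, equations (11) and (14) imply

$$|\ell(g)|\le C\eta\|g\|_\infty.$$

For $m>0$, let $\mathcal F_m$ be the set of functionals $g\mapsto\int Q_g\,d\pi_1$, where $\pi_1$ is a nonnegative measure on $\mathcal C$ of mass at most $m$. This set is convex and weak\* compact, because $\mathcal C$ is compact and each $Q_g$ is continuous.

If $-\ell\notin\mathcal F_m$, the Hahn–Banach theorem and Lemma A.2 give a field $g$ with

$$-\ell(g)>m\max\{0,\max_{\mathcal C}Q_g\}\ge cm\tau\|g\|_\infty.$$

This is impossible when $m$ is a sufficiently large constant multiple of $\eta/\tau$. Hence there is a measure $\pi_1$ on $\mathcal C$, of mass at most $C\eta/\tau$, such that $\int Q_g\,d(\pi_0+\pi_1)=0$ for every field $g$.

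Normalize $\pi_0+\pi_1$ to a probability distribution, and let $\pi^k$ be the resulting distribution of uploads. The $\phi_j$ range over all continuous tangent fields. By (1) and (11), the gradient of each party's conditional payoff is therefore almost surely a scalar multiple of her upload.

For $\gamma=1/(K+4)$ and small $\tau$, we also have

$$\mathbb E_{\pi^k}[p_k]\ge1-M\eta^2-C\eta/\tau\ge1-\exp(-\tau^{-\gamma}).$$

Every upload of party $j$ is within $C\tau R\le\sqrt\tau$ of $t_j^*$.

*Step 3: global optimality.* Fix a party $j$ and a tilt $y$ at which the first-order condition holds. A deviation to $t'\in\mathbb B\cap L$ shifts $X$ by

$$\xi=\tau^{-1}w_j\Lambda(t'-T_j(y)).$$

The set $\Xi$ of feasible shifts is convex and contains $0$. By (4), every feasible shift has $\xi_j\le C\tau R^2\le1$.

Up to an increasing affine transformation, the conditional payoff is

$$F(\xi)=\mathbb E[\rho_j(X+\xi)\mid y_j=y,\ \mathbf y\in\mathcal C]+\omega\Big(\rho_j(\hat X+\xi)-\frac{\mathbf 1[j=k]}{P_k}\Big).\tag{15}$$

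Here $\omega$ is the conditional odds of the target profile. It is zero if $y\ne\hat y_j$. If $y=\hat y_j$, the mass placed on the completion ensures that $\omega\le1/\eta$.

Consider the convex set

$$\mathcal U=\{\xi\in V:\xi_j\le1,\ \rho_j(\xi)\ge1/2\},$$

which contains $0$. On $\mathcal U$ we have $P_le^{\xi_l/P_l}\le2e^{1/P_j}$ for every $l$. The coordinates of $\xi$ sum to zero, so $\mathcal U$ is bounded independently of $\tau$ and $\varepsilon$.

The second derivative of $\log\rho_j$ in a direction $x\in V$ is minus the variance of $x_l/P_l$ under the distribution $(P_l\rho_l(\xi))_l$. On $\mathcal U$ it is therefore at most $-c|x|^2$, with $c$ independent of $\varepsilon$. Direct differentiation also bounds the first three derivatives of $\rho_j$ by a constant times $p_j(1-p_j)$. We now estimate the two terms of (15).

- On $\mathcal C$ we have $|X|\le2\varepsilon$. The first term thus differs from $\rho_j(\xi)$ by $O(\varepsilon)$, together with its first two derivatives, uniformly on $V$. The implied constant is independent of $\varepsilon$.
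- On $\Xi$, the second term is at most $C\eta$. This follows from (14) when $j\ne k$, and the term is nonpositive when $j=k$.
- On $\mathcal U$, the second term and its first two derivatives are $O(\eta)$. Indeed, a bounded shift from $\hat X$ leaves every $p_l$ with $l\ne k$ below $C\eta^2$.

Fix $\varepsilon$ small enough, and then take $\tau$ small. These estimates give three conclusions:

1. $\log F$ is strictly concave on $\mathcal U$.
2. $F(0)>3/4$, while $F<3/4$ on $\Xi\setminus\mathcal U$.
3. The derivative of $F$ at $0$ in direction $\Lambda t_j^*$ is positive, since that of $\rho_j$ equals $\lambda_j$.

By Step 2, the payoff gradient is a multiple of $T_j(y)$. By the third conclusion and $\langle t_j^*,T_j(y)\rangle>0$, the multiple is positive. Every feasible direction therefore has a nonpositive derivative at $0$. The first conclusion makes $0$ the unique maximizer on $\Xi\cap\mathcal U$, and the second excludes the rest of $\Xi$.

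Finally, an upload outside $L$ has the same effect as its projection on $L$. That projection has norm less than one, so it differs from $T_j(y)$ and is strictly worse. Thus $T_j(y)$ is the unique best response in $\mathbb B$, and $\pi^k$ is a strict CE. □
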